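\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\SR}{\mathrm{SR}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\Pa}{\mathrm{Pa}}
\DeclareMathOperator{\logit}{logit}

\title{Causal Recourse with Hidden Mediators:\\ Only the Gaussian Copula Is Safe}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ple\v{c}ko, Wang, and Bareinboim predict the success of a recourse action by coupling the pre- and post-recourse quantiles of each downstream variable through Frank's copula. Any causal diagram omits some mediators, and we ask what this does to the prediction. Call a copula \emph{safe} if, whenever it is correct for the full diagram, omitting mediators cannot raise the predicted success rate in a monotone recourse problem. We prove that the safe copulas are exactly the Gaussian copulas with nonnegative correlation, which gives a converse to Borell's noise stability theorem. For these copulas, the prediction is the exact worst case over all sets of hidden mediators. Frank's copula can instead predict success above $1-\varepsilon$ when the truth is below $\varepsilon$, and no fixed increase of its parameter prevents this. We then find the optimal Gaussian repair: if the full system follows Frank's copula with parameter $\theta$, a Gaussian copula is always conservative if and only if its correlation is at least $\sin\big(\frac{2\pi}{\theta}\log\cosh\frac{\theta}{4}\big)$. This follows from a sharp, dimension-free noise stability inequality for Frank's copula.
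\end{abstract}

\section{Introduction}
An automated system that rejects an applicant is often expected to say what would reverse the decision. Following such advice takes time and money, so the chance of success quoted with it should not be inflated. \citet{plecko2026} observed that this chance depends on how much of a person's latent circumstances carries over to the second attempt. Their Alg.~1 models the carry-over node by node. At each descendant of the action, the individual's new conditional quantile is drawn from Frank's copula given the old one, and a common Kendall's $\tau$ serves as the sensitivity parameter.

The nodes of a diagram, however, are just the variables that were recorded or selected. Omitting an intermediate variable with a single child changes no observational or interventional distribution of the others. The next example shows that it can change the copula prediction a great deal.

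\begin{example}[Two Essays]\label{ex:intro}
We adapt the exam example of \citet{plecko2026}. Let $X\in\{0,1\}$ record whether a student went to office hours. The exam consists of two essays with marks $W_1,W_2$, of which the better one counts:
\[
W_j\gets U_j+0.1X,\qquad T\gets\max(W_1,W_2),\qquad \widehat Y\gets\ind(T>0.3).
\]
The latents $U_1,U_2$ are uniform on $(0,1)$ and become $U_1^*,U_2^*$ at the retake. The pairs $(U_j,U_j^*)$ are independent and follow Frank's copula $F_\theta$ with $\theta=10$, so that $\tau\approx0.67$. The students with $X=0$ and $T\le0.1$ are advised to perform $do(X=1)$.

An analyst who sees the essay marks and uses $F_{10}$ obtains the true success rate of this group,
\[
1-F_{10}(0.1,0.2)^2/0.01\approx0.37.
\]
A second analyst sees only $X$ and $T$. She uses the correct diagram $X\to T$, the correct probabilities $P(T\le0.1\mid X=0)=0.01$ and $P(T\le0.3\mid X=1)=0.04$, and the same copula. She reports
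\[
1-F_{10}(0.01,0.04)/0.01\approx0.68.
\]
\end{example}

We draw three lessons from the example:
\begin{enumerate}[label=(\arabic*)]
\item The second analyst's causal assumptions are all true. There is no confounding, and the latents have the same distribution at both attempts.
\item The copula assumption is tied to a particular list of variables. It held for one list and failed for a shorter one.
\item The error was in the harmful direction, and it fell on the weakest students.
\end{enumerate}
Is there a copula for which omitted mediators can only make the prediction more cautious? And if the underlying system does follow Frank's copula, what should an analyst with an incomplete diagram use? This paper answers both questions.

\subsection{Relationship to Previous Literature}
Our work connects to (i) causal recourse; (ii) couplings of potential outcomes; and (iii) noise stability.

\paragraph{Causal Algorithmic Recourse.}
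We work in the framework of \citet{plecko2026}. Their goodness-of-fit test can reject a copula once recourse data are available, while we study the case of observational data only. Other work protects recourse against uncertain mechanisms \citep{karimi2020}, perturbed features \citep{dominguez2022}, and unknown edge directions \citep{li2026}. There the set of variables is fixed, and the latents are not resampled.

\paragraph{Couplings of Potential Outcomes.}
Gaussian copulas are a common choice for cross-world dependence; see \citet{delara2025} and \citet{chaoge2026} for recent examples. In those works they are a convenient option among many, whereas here they are forced by a robustness requirement. The extremality of quantile-preserving couplings for stochastically monotone processes is classical \citep{ruschendorf1985,backhoff2017}. It corresponds to the endpoint $\rho=1$ below, and our node-by-node comparison is of the same kind as those arguments.

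\paragraph{Noise Stability.}
\citet{borell1985} proved that parallel half-spaces maximize the joint probability of two events under correlated Gaussian noise. This is the main outside result we use. For isoperimetry, extremality of half-spaces is known to characterize Gaussian measures \citep{bobkov1996,kwapien1996}. Our converse is a bivariate counterpart, and it borrows their comparison of a variable with the normalized sum of two copies, which goes back to \citet{polya1923}. Passing from one coordinate to many by comparison with a Gaussian model is also an idea from isoperimetry \citep{barthe2000,barthe2002}.

For non-Gaussian noise, the standard dimension-free bound uses maximal correlation \citep{witsenhausen1975}. Equality in it requires an indicator to be a singular function after centering, which the continuous density of Frank's copula rules out. The Gaussian bounds of \citet{moo2010} and \citet{dmn2013} carry an error term that is small when no coordinate is influential, and that condition is not available for hidden mediators. Our inequality for Frank's copula holds for all sets, has no error term, and is attained. To our knowledge it is new even for two intervals in dimension one.

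\medskip\noindent Our contributions are the following:
\begin{enumerate}[label=(\arabic*)]
\item We define safety under hidden mediators (Def.~\ref{def:safe}) and reduce it, for all diagrams at once, to an inequality for sets (Prop.~\ref{prop:reduction}).
\item We prove that the safe copulas are exactly the Gaussian ones with $\rho\ge0$ (Thm.~\ref{thm:char}), and that their predictions are sharp bounds (Cor.~\ref{cor:sharp}).
\item We show that the error of Frank's copula can be arbitrarily close to one, over a whole sensitivity range at once (Thm.~\ref{thm:failure}).
\item We prove a sharp noise stability inequality for Frank's copula, and obtain from it the smallest Gaussian correlation that repairs the prediction (Thm.~\ref{thm:repair}).
\end{enumerate}

\section{Preliminaries}
All sets and functions are Borel. We write $|A|$ for Lebesgue measure, and $\varphi,\Phi$ for the standard normal density and distribution function. A copula $C$ is a probability measure on $(0,1)^2$ with uniform margins, and $C(a,b)$ is its distribution function. We write $C^{\otimes m}(A\times B)=P(U\in A,\,U^*\in B)$, where the $m$ coordinate pairs $(U_j,U_j^*)$ are independent with law $C$. Standard facts on copulas are taken from \citet{nelsen2006}.

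\begin{definition}[Frank and Gaussian Copulas]
For $\theta>0$, the copula of \citet{frank1979} is
\[
F_\theta(a,b)=-\frac1\theta\log\Big(1-\frac{(1-e^{-\theta a})(1-e^{-\theta b})}{1-e^{-\theta}}\Big),
\]
and $F_0(a,b)=ab$. For $\rho\in[-1,1]$, the Gaussian copula $G_\rho$ is the law of $(\Phi(Z),\Phi(Z^*))$, where $(Z,Z^*)$ is standard bivariate normal with correlation $\rho$.
\end{definition}
\noindent The function $G_\rho(a,b)$ is nondecreasing in $\rho$, and its Kendall's $\tau$ satisfies
\begin{equation}\label{eq:sheppard}
\tau(G_\rho)=4G_\rho(\tfrac12,\tfrac12)-1=\tfrac2\pi\arcsin\rho .
\end{equation}
For $\rho\ge0$ we may write $Z=\sqrt\rho\,\xi+\sqrt{1-\rho}\,\eta$ and $Z^*=\sqrt\rho\,\xi+\sqrt{1-\rho}\,\eta^*$ with independent standard normals $\xi,\eta,\eta^*$. This matches the split of a latent into a fixed and a resampled part in \citet{plecko2026}, with $\rho$ the share of variance that is fixed.

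\begin{definition}[Recourse Problem]
A recourse problem consists of:
\begin{enumerate}[label=(\arabic*)]
\item a directed acyclic graph $\mathcal G$ over real-valued variables $V_1,\dots,V_n$, listed in topological order;
\item conditional distributions $P(v_i\mid\pa_i)$, given for all parent values, with quantile functions $g_i(\pa_i,\cdot)$;
\item an action $do(R=r)$ and a binary classifier $\widehat Y(v)$;
\item a group of rejected individuals $H\subseteq\{v:\widehat Y(v)=0\}$ with $P(V\in H)>0$.
\end{enumerate}
We write $S$ for the set of descendants of $R$ that are not in $R$.
\end{definition}

\begin{definition}[$C$-Model, after \citealp{plecko2026}]
A $C$-model has one uniform latent $U_i$ per variable, and mechanisms $V_i\gets f_i(\Pa_i,U_i)$ that are nondecreasing in $U_i$. After recourse, the variables in $R$ equal $r$ and the others are $V_i^*\gets f_i(\Pa_i^*,U_i^*)$. The pairs $(U_i,U_i^*)$ are independent. They have law $C$ for $V_i\in S$, and $U_i^*=U_i$ otherwise.
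\end{definition}
\noindent Given a problem and a copula $D$, the \emph{predicted success rate} is
\[
\SR_D=P\big(\widehat Y(V^*)=1\mid V\in H\big)\quad\text{in the $D$-model with mechanisms }g_i .
\]
With exact quantile functions (and randomized quantiles at atoms), Alg.~1 of \citet{plecko2026}, run with the copula $D$, samples $V^*$ given $V=v$ in this model. So $\SR_D$ is the average over the group of the success probabilities that the algorithm reports.

\paragraph{Borell's Inequality.}
For $\rho\in[0,1]$, $m\ge1$, and $A,B\subseteq(0,1)^m$,
\begin{equation}\label{eq:borell}
G_\rho^{\otimes m}(A\times B)\le G_\rho(|A|,|B|).
\end{equation}
This is the theorem of \citet{borell1985}, as stated in \citet[Thm.~1.1]{mossel2015}, after applying $\Phi$ to each coordinate. The cases $\rho\in\{0,1\}$ are immediate.

\section{Causal Recourse with Hidden Mediators}
We first formalize the omission of mediators (Sec.~\ref{sec:safety}). We then characterize the safe copulas (Sec.~\ref{sec:char}) and return to Frank's copula (Sec.~\ref{sec:frank}).

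\subsection{Refinements and Safety}\label{sec:safety}
\begin{definition}[Refinement]\label{def:refinement}
A $C$-refinement of a recourse problem is a $C$-model $\M$ over $V$ and finitely many hidden mediators $W$, with the same action, such that:
\begin{enumerate}[label=(\alph*)]
\item each $W_j$ is a descendant of $R$, and reaches exactly one observed variable by directed paths whose interior vertices are hidden;
\item $V_i\to V_k$ is an edge of $\mathcal G$ exactly when such a path leads from $V_i$ to $V_k$;
\item substituting out $W$ gives mechanisms $V_i\gets f_i(\Pa_i,\mathbf U_i)$ for which $f_i(\pa_i,\mathbf U_i)$ has law $P(\cdot\mid\pa_i)$, for all $\pa_i$.
\end{enumerate}
The \emph{true success rate} is $\SR(\M)=P_\M(\widehat Y(V^*)=1\mid V\in H)$.
\end{definition}
\noindent Here $\mathbf U_i$ collects the latents of $V_i$ and of the mediators that feed into it. By (a), these blocks are disjoint. The observed model is therefore Markovian, has the diagram and conditionals the analyst assumes, and has the same latent distribution before and after recourse. Only the copula assumption is in question.

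For greater persistence to count against a rejected applicant, higher values must be better.

\begin{definition}[Monotone Problem]
Write $v\preceq v'$ if $v_i\le v_i'$ for the variables in $S$ and their descendants, and $v_i=v_i'$ for all others. A problem is monotone if, with respect to $\preceq$, the classifier and all $g_i(\cdot,q)$ are nondecreasing and $\ind_H$ is nonincreasing.
\end{definition}
\noindent The group $H$ may consist of all rejected applicants, or of those below a cutoff of a monotone score. It may be further restricted by any condition on non-descendants of the action. Monotonicity concerns observable quantities only, and the dependence on hidden mediators is unrestricted.

\begin{definition}[Safety]\label{def:safe}
A copula $D$ is \emph{safe for} $C$ if $\SR_D\le\SR(\M)$ for every monotone problem and each of its $C$-refinements $\M$. A copula is \emph{safe} if it is safe for itself.
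\end{definition}
\noindent Ex.~\ref{ex:intro} shows that $F_{10}$ is not safe. The next result, proved in Appendix~\ref{app:reduction}, removes the diagram from the question.

\begin{proposition}[Safety $\iff$ Noise Stability Bound]\label{prop:reduction}
$D$ is safe for $C$ if and only if
\begin{equation}\label{eq:dom}
C^{\otimes m}(A\times B)\le D(|A|,|B|)\qquad\text{for all }m\ge1\text{ and }A,B\subseteq(0,1)^m .
\end{equation}
If $D=G_\rho$ with $\rho\in[0,1]$, it is enough to check $m=1$.
\end{proposition}

\subsection{Safe Copulas -- A Characterization}\label{sec:char}
\begin{theorem}[Safe $\iff$ Gaussian]\label{thm:char}
For any copula $C$, the following are equivalent:
\begin{enumerate}[label=(\alph*)]
\item $C$ is safe;
\item $\SR_C\le\SR(\M)$ for every monotone problem and every $C$-refinement with a single hidden mediator;
\item $C^{\otimes2}(A\times B)\le C(|A|,|B|)$ for all $A,B\subseteq(0,1)^2$;
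\item $C=G_\rho$ for some $\rho\in[0,1]$.
\end{enumerate}
\end{theorem}
\noindent The proof is in Appendix~\ref{app:char}. It assumes no symmetry, density, or parametric form. It also shows that every non-Gaussian copula overpromises already in a linear chain $X\to W\to T$ with Gaussian noise. Switching from Frank's family to the Clayton, Gumbel, or Student family therefore does not help. The implication (c) $\Rightarrow$ (d) says that Borell's inequality characterizes the Gaussian copula.

A conservative prediction could still be needlessly low. The Gaussian one is not. Call a refinement \emph{increasing} if each $f_i(\pa_i,\cdot)$ in Def.~\ref{def:refinement} is nondecreasing in every latent.

\begin{corollary}[Sharp Bounds]\label{cor:sharp}
Fix a monotone problem and $\rho\in[0,1)$. The minimum of $\SR(\M)$ over all $G_\rho$-refinements is $\SR_{G_\rho}$. Over the increasing $G_\rho$-refinements, the set of values of $\SR(\M)$ has closure $[\SR_{G_\rho},\SR_{G_0}]$.
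\end{corollary}
\noindent Two runs of the algorithm thus give the endpoints of the range of success rates that increasing hidden mediators can produce.

\subsection{Frank's Copula -- Failure and Repair}\label{sec:frank}
One might hope that the error in Ex.~\ref{ex:intro} is bounded, or that a sensitivity analysis over a fixed range $0\le\tau\le\bar\tau<1$ covers it. Neither is true.

\begin{theorem}[Maximal Overpromise]\label{thm:failure}
Let $\theta,\bar\theta,\varepsilon>0$. There is a monotone problem with an $F_\theta$-refinement $\M$, a linear chain with Gaussian noise, such that
\[
\SR(\M)<\varepsilon\qquad\text{and}\qquad \SR_{F_{\theta'}}>1-\varepsilon\quad\text{for all }\theta'\in[0,\bar\theta].
\]
\end{theorem}
\noindent The reason is that Frank's density is bounded, so it treats an extremely low quantile much like a moderately low one. A very low sum of many latents is far more persistent than that (Appendix~\ref{app:failure}). A repair must therefore leave Frank's family. The next theorem gives the best repair within the Gaussian family.

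\begin{theorem}[Sharp Noise Stability for Frank's Copula]\label{thm:repair}
For $\theta>0$, let
\begin{equation}\label{eq:rho}
\beta(\theta)=\frac4\theta\log\cosh\frac\theta4,\qquad \rho(\theta)=\sin\Big(\frac\pi2\beta(\theta)\Big).
\end{equation}
For all $m\ge1$ and $A,B\subseteq(0,1)^m$,
\begin{equation}\label{eq:main}
F_\theta^{\otimes m}(A\times B)\le G_{\rho(\theta)}(|A|,|B|),
\end{equation}
with equality for $A=B=\{u:u_1\le\frac12\}$. Consequently, $G_\rho$ is safe for $F_\theta$ if and only if $\rho\ge\rho(\theta)$. The Gaussian copula with the same Kendall's $\tau$ as $F_\theta$ is never safe for $F_\theta$.
\end{theorem}
\noindent The number $\beta(\theta)=4F_\theta(\frac12,\frac12)-1$ is Blomqvist's coefficient of Frank's copula. So the two copulas should be matched at the median, and not by Kendall's $\tau$. The proof is in Appendix~\ref{app:repair}. Its main step shows that, for all $\theta>0$ and $\rho\in(0,1)$, the difference $G_\rho-F_\theta$ has no interior local minimum away from the center of the square.

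\paragraph{Safe Inference from Observational Data.}
The repair changes one line in Alg.~1 of \citet{plecko2026}. Given the pre-recourse quantile $q_i$, draw
\[
q_i^*=\Phi\Big(\rho(\theta)\,\Phi^{-1}(q_i)+\sqrt{1-\rho(\theta)^2}\;\eta_i\Big),\qquad \eta_i\sim N(0,1).
\]
The proof of Prop.~\ref{prop:reduction} does not need the latents to share one copula, and $\rho(\cdot)$ is increasing. The guarantee therefore also covers systems in which each latent has its own Frank parameter in $[0,\theta]$, or its own Gaussian correlation in $[0,\rho(\theta)]$.

\paragraph{Non-Monotone Problems.}
A coarser guarantee holds for arbitrary classifiers and groups. Let $N$ collect the observed variables outside $R\cup S$. If $D$ is safe for $C$, then in every $C$-refinement
\[
P\big(V\in H,\ \widehat Y(V^*)=0\big)\le\ex\,D\Big(P(V\in H\mid N),\ P\big(\widehat Y=0\mid do(R=r),N\big)\Big).
\]
Indeed, given $N$, the two events are determined by the remaining pre- and post-recourse latents, respectively. The post-recourse latents of $R$ are never used, so we may assign them the copula $C$ as well and apply Eq.~\ref{eq:dom}.

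\section{Numerical Illustration}
The table evaluates Eq.~\ref{eq:rho}. Its last three columns are values of $\tau$ used in the credit experiment of \citet{plecko2026}. By Eq.~\ref{eq:sheppard}, $\beta(\theta)$ is the Kendall's $\tau$ of the repaired copula.
\begin{center}
\begin{tabular}{lcccc}
\toprule
$\tau(F_\theta)$ & 0.5 & 0.7 & 0.8 & 0.9\\
\midrule
$\theta$ & 5.74 & 11.41 & 18.19 & 38.28\\
$\beta(\theta)$ & 0.555 & 0.758 & 0.848 & 0.928\\
$\rho(\theta)$ & 0.766 & 0.929 & 0.971 & 0.994\\
\bottomrule
\end{tabular}
\end{center}
The increase in $\tau$ is modest, but the change of family matters in the tails.

\begin{example}[Two Essays continued]
Here $\rho(10)\approx0.908$, and the second analyst now reports $1-G_{\rho(10)}(0.01,0.04)/0.01\approx0.08$. This is well below the true $0.37$. The report has to be valid for any number of essays and any marking rule that produce her data.
\end{example}

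\section{Conclusion}
The copula in a recourse model determines whether omitted mediators can lead to inflated promises. Gaussian copulas with $\rho\ge0$ are the only ones that rule this out (Thm.~\ref{thm:char}), and they give sharp bounds (Cor.~\ref{cor:sharp}). Frank's copula can fail completely (Thm.~\ref{thm:failure}), and its optimal Gaussian repair has a closed form (Thm.~\ref{thm:repair}).

Our guarantees are for group averages with known conditional distributions, and not for each covariate value separately. Also, Eq.~\ref{eq:main} is optimal among Gaussian bounds and exact at volumes $(\frac12,\frac12)$. We have not determined the exact dimension-free maximum for Frank's copula at other volumes.

\appendix
\section{Conditional Distribution of Frank's Copula}\label{app:frank}
Fix $\theta>0$, write $\bar a=1-a$, and let $p(a,b)=\partial_aF_\theta(a,b)$. With $x=1-e^{-\theta a}$, $y=1-e^{-\theta b}$, and $k=1-e^{-\theta}$, differentiation gives $p=(1-x)y/(k-xy)$ and $1-p=(k-y)/(k-xy)$. Hence
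\begin{equation}\label{eq:logit}
\logit p(a,b)=\log\frac{\sinh(\theta b/2)}{\sinh(\theta\bar b/2)}-\theta\big(a-\tfrac12\big).
\end{equation}
The density $c=\partial_bp$ is smooth and positive on $[0,1]^2$, and Eq.~\ref{eq:logit} gives
\begin{equation}\label{eq:ode}
\partial_ap=-\theta p(1-p),\qquad \partial_ac=\theta(2p-1)\,c .
\end{equation}
By the first identity, $F_\theta$ is strictly concave in $a$. By the second, $\log c$ is $\theta$-Lipschitz in $a$, and then $\int_0^1c\,da=1$ forces $c\le e^\theta$. Therefore
\begin{equation}\label{eq:sandwich}
ab<F_\theta(a,b)\le e^\theta ab\qquad\text{for }a,b\in(0,1).
\end{equation}

\section{Prop.~\ref{prop:reduction} Proof}\label{app:reduction}
\begin{proof}
\emph{Sufficiency.} Fix a monotone problem and a $C$-refinement $\M$. Let $P_k$ be the law of $(V,V^*)$ when the nodes $i\le k$ use the mechanisms $f_i$ and latents of $\M$, while the nodes $i>k$ use those of the $D$-model. Thus $P_n$ is the truth and $P_0$ is the prediction. The law of $V$ is the same under every $P_k$. Let $E=\{V\in H,\ \widehat Y(V^*)=0\}$.

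If $V_k\notin S$, then $P_k=P_{k-1}$. Indeed, in both models $V_k$ has law $P(\cdot\mid\Pa_k)$ given the earlier pairs, and $V_k^*$ equals its recourse value if $V_k\in R$ and equals $V_k$ otherwise.

If $V_k\in S$, condition on the latents of all other nodes. By monotonicity, $V$ is then a $\preceq$-nondecreasing function of $V_k$, and $V^*$ is one of $V_k^*$. So $E=\{V_k\in I,\,V_k^*\in I^*\}$ for lower half-lines $I,I^*$, possibly empty or all of $\mathbb R$, which are the same in both models. Let $m_k$ be the length of $\mathbf U_k$, and put
\[
A_k=\{u:f_k(\Pa_k,u)\in I\},\qquad B_k=\{u:f_k(\Pa_k^*,u)\in I^*\}.
\]
The conditional probability of $E$ under $P_k$ is $C^{\otimes m_k}(A_k\times B_k)$. By Def.~\ref{def:refinement}(c), the corresponding sets for $g_k$ are initial intervals of lengths $|A_k|$ and $|B_k|$. So the conditional probability under $P_{k-1}$ is $D(|A_k|,|B_k|)$. Summing over $k$,
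\begin{equation}\label{eq:telescope}
P(V\in H)\big(\SR_D-\SR(\M)\big)=\sum_{k:\,V_k\in S}\ex\Big[C^{\otimes m_k}(A_k\times B_k)-D(|A_k|,|B_k|)\Big].
\end{equation}
Under Eq.~\ref{eq:dom}, every term is nonpositive.

\emph{Necessity.} Let $A_0,A_1\subseteq(0,1)^m$. We may assume $|A_0|>0$. Let $X$ be a fair bit, and set
\begin{equation}\label{eq:gadget}
W_j\gets X+U_j\quad(1\le j\le m),\qquad T\gets U_0+\ind\big((W_j-X)_{j\le m}\notin A_X\big).
\end{equation}
Observe $(X,T)$ and take $do(X=1)$, $\widehat Y=\ind(T>1)$, and $H=\{X=0,\,T\le1\}$. This problem is monotone, and
\[
1-\SR(\M)=\frac{C^{\otimes m}(A_0\times A_1)}{|A_0|},\qquad 1-\SR_D=\frac{D(|A_0|,|A_1|)}{|A_0|}.
\]
So safety implies Eq.~\ref{eq:dom}.

\emph{Reduction to $m=1$.} Suppose Eq.~\ref{eq:dom} holds for $m=1$ and $D=G_\rho$. Let $\nu$ be any product of $m-1$ copulas, and let $A_x,B_y\subseteq(0,1)$ be the sections of $A,B$ along the remaining coordinate. Then
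\[
(C\otimes\nu)(A\times B)=\int C(A_x\times B_y)\,d\nu(x,y)\le\int G_\rho(|A_x|,|B_y|)\,d\nu(x,y)=(G_\rho\otimes\nu)(A'\times B'),
\]
where $A'=\{(u,x):u\le|A_x|\}$ and $B'=\{(u,y):u\le|B_y|\}$. By Fubini's theorem, $|A'|=|A|$ and $|B'|=|B|$. Repeating this in each coordinate replaces $C^{\otimes m}$ by $G_\rho^{\otimes m}$, and Eq.~\ref{eq:borell} finishes the proof.
\end{proof}

\section{Thm.~\ref{thm:char} and Cor.~\ref{cor:sharp} Proofs}\label{app:char}
\paragraph{The linear chain.}
Fix $m\ge2$, $s,t\in\mathbb R$, and $\delta>\sqrt m\,|s-t|$. Let $X$ be a fair bit, let $Z_j=\Phi^{-1}(U_j)$, and set
\[
W_1\gets\delta X+Z_1,\qquad W_j\gets W_{j-1}+Z_j\quad(1<j<m),\qquad T\gets W_{m-1}+Z_m .
\]
Observe $(X,T)$ and take $do(X=1)$, $\widehat Y=\ind(T>\delta+\sqrt m\,t)$, and $H=\{X=0,\,T\le\sqrt m\,s\}$. The choice of $\delta$ ensures that everyone in $H$ is rejected, and the problem is monotone. With $\bar Z_m=m^{-1/2}\sum_jZ_j$, and $\bar Z_m^*$ defined likewise,
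\begin{equation}\label{eq:chain}
1-\SR(\M)=\frac{P(\bar Z_m\le s,\ \bar Z_m^*\le t)}{\Phi(s)},\qquad 1-\SR_D=\frac{D(\Phi(s),\Phi(t))}{\Phi(s)} .
\end{equation}

\begin{proof}[Proof of Thm.~\ref{thm:char}]
Prop.~\ref{prop:reduction} and Eq.~\ref{eq:borell} give (d) $\Rightarrow$ (a) $\Rightarrow$ (c), and (a) $\Rightarrow$ (b) is trivial. Each of (b) and (c) implies
\begin{gather}
P(\bar Z_2\le s,\ \bar Z_2^*\le t)\le P(Z_1\le s,\ Z_1^*\le t)\quad\text{for all }s,t,\label{eq:order}\\
C\big((0,\tfrac12]\times(\tfrac12,1)\big)\le C(\tfrac12,\tfrac12).\label{eq:sign}
\end{gather}
Under (b), use Eq.~\ref{eq:chain} with $m=2$ and Eq.~\ref{eq:gadget} with $m=1$. Under (c), apply the inequality directly to the events shown.

Hoeffding's identity states that any pair with standard normal margins satisfies
\begin{equation}\label{eq:hoeffding}
\operatorname{Cov}(Z,Z^*)=\iint\big[P(Z\le s,\,Z^*\le t)-\Phi(s)\Phi(t)\big]\,ds\,dt .
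\end{equation}
The pairs $(\bar Z_2,\bar Z_2^*)$ and $(Z_1,Z_1^*)$ have standard normal margins and equal covariances. So the difference between the two sides of Eq.~\ref{eq:order} integrates to zero. It is continuous and has one sign, so it vanishes, and the two pairs have the same law.

By iteration, $(\bar Z_m,\bar Z_m^*)$ has the law of $(Z_1,Z_1^*)$ whenever $m$ is a power of two. The bivariate central limit theorem then shows that this law is Gaussian, that is, $C=G_\rho$ for some $\rho\in[-1,1]$. Finally, Eq.~\ref{eq:sign} says $C(\frac12,\frac12)\ge\frac14$, so $\rho\ge0$ by Eq.~\ref{eq:sheppard}.
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:sharp}]
The lower bound is Thm.~\ref{thm:char}, and it is attained with no hidden mediators. In an increasing refinement, the sets $A_k,B_k$ in Eq.~\ref{eq:telescope} are lower sets. The events $\{\mathbf U_k\in A_k\}$ and $\{\mathbf U_k^*\in B_k\}$ are then decreasing in the independent variables $\xi,\eta,\eta^*$ that represent the Gaussian pairs. Decreasing events of independent variables are nonnegatively correlated \citep{harris1960}, so $G_\rho^{\otimes m_k}(A_k\times B_k)\ge|A_k||B_k|$. Eq.~\ref{eq:telescope} with $D=G_0$ gives $\SR(\M)\le\SR_{G_0}$.

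To fill the interval, take weights $w_1,\dots,w_m\ge0$ with sum one. Each $V_i\in S$ has a parent $V_l\in R\cup S$. Give $V_i$ its own mediators $W_{ij}\gets V_l+\Phi^{-1}(U_{ij})$, and set
\[
V_i\gets g_i\Big(\Pa_i,\ \max_{j:\,w_j>0}\Phi(W_{ij}-V_l)^{1/w_j}\Big),
\]
omitting mediators of weight zero. The maximum is uniform, so this is an increasing refinement. Its pre- and post-recourse values have the copula $D_w(a,b)=\prod_jG_\rho(a^{w_j},b^{w_j})$, and hence $\SR(\M)=\SR_{D_w}$.

Eq.~\ref{eq:telescope}, applied with no mediators, shows that $\SR_D$ is continuous in $D$ in the uniform norm. Pointwise convergence of copulas is uniform. So, for each $m$, the values $\SR_{D_w}$ form an interval containing $\SR_{G_\rho}$. For $\rho<1$ we have $G_\rho(\epsilon,\epsilon)=o(\epsilon)$ as $\epsilon\to0$ \citep{sibuya1960}, and therefore
\[
G_\rho(a^{1/m},b^{1/m})=a^{1/m}+b^{1/m}-1+G_\rho(1-a^{1/m},1-b^{1/m})=1+\frac{\log(ab)}m+o\Big(\frac1m\Big).
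\]
With equal weights, $D_w(a,b)\to ab$ as $m\to\infty$, so $\SR_{D_w}\to\SR_{G_0}$.
\end{proof}

\section{Thm.~\ref{thm:failure} Proof}\label{app:failure}
\begin{proof}
Use the linear chain with $C=F_\theta$. First choose $t$ with $e^{\bar\theta}\Phi(t)<\varepsilon$. By Eqs.~\ref{eq:sandwich} and \ref{eq:chain}, $\SR_{F_{\theta'}}>1-\varepsilon$ for all $\theta'\in[0,\bar\theta]$, whatever $s$ and $m$ are.

By Eqs.~\ref{eq:sandwich} and \ref{eq:hoeffding}, $\rho_0=\operatorname{Cov}(Z_1,Z_1^*)$ is positive. Hence $G_{\rho_0}(\Phi(s),\Phi(t))/\Phi(s)\to1$ as $s\to-\infty$, and we fix $s$ so that this ratio exceeds $1-\varepsilon$. By the central limit theorem and Eq.~\ref{eq:chain}, $1-\SR(\M)$ converges to this ratio as $m\to\infty$. Any large enough $m$ will do.
\end{proof}

\section{Sharp Noise Stability -- Thm.~\ref{thm:repair}}\label{app:repair}
We first fix notation, then derive the theorem from two lemmas, and finally prove those lemmas and the estimates they use.

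\subsection{Setting and Notation}
Fix $\theta>0$ and $\rho\in(0,1)$. Put
\[
\gamma=(1-\rho^2)^{-1/2},\qquad\kappa=\rho\gamma,\qquad\lambda=\gamma-\kappa\in(0,1),
\]
so that $1/\lambda-\lambda=2\kappa$ and $\kappa\lambda=\rho/(1+\rho)<1$. Define the smooth odd functions
\[
\alpha(z)=2\Phi(z)-1,\qquad L(z)=\logit\Phi(z),\qquad\Psi(z)=\tfrac\theta2\alpha(z),\qquad
\Gamma(z)=\log\frac{\sinh(\theta\Phi(z)/2)}{\sinh(\theta\Phi(-z)/2)} .
\]
We study the gap between the two copulas in normal scores,
\[
\mathcal E(s,t)=G_\rho(\Phi(s),\Phi(t))-F_\theta(\Phi(s),\Phi(t)).
\]
Both copulas are symmetric and satisfy $C(a,b)=a+b-1+C(\bar a,\bar b)$. Hence $\mathcal E(s,t)=\mathcal E(t,s)=\mathcal E(-s,-t)$.

At $(a,b)=(\Phi(s),\Phi(t))$, we have $\partial_aG_\rho=\Phi(\gamma t-\kappa s)$, while $\logit\partial_aF_\theta=\Gamma(t)-\Psi(s)$ by Eq.~\ref{eq:logit}. The difference of the two logits is
\[
\ell(s,t)=L(\gamma t-\kappa s)+\Psi(s)-\Gamma(t).
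\]
Divided differences of the inverse logit are smooth and positive. So there is a smooth $\omega>0$ with
\begin{equation}\label{eq:grad}
\partial_s\mathcal E(s,t)=\omega(s,t)\,\ell(s,t),\qquad\partial_t\mathcal E(s,t)=\omega(t,s)\,\ell(t,s).
\end{equation}

\subsection{Main Result}
\begin{proof}[Proof of Thm.~\ref{thm:repair}]
Direct substitution gives $4F_\theta(\frac12,\frac12)-1=\beta(\theta)\in(0,1)$. By Eq.~\ref{eq:sheppard}, the continuous function $G_{\rho(\theta)}-F_\theta$ vanishes at the center of $[0,1]^2$. It also vanishes on the boundary. If it were negative somewhere, it would attain its minimum at an interior point other than the center, which Lem.~\ref{lem:center} excludes. So $F_\theta\le G_{\rho(\theta)}$ pointwise.

Together with Lem.~\ref{lem:rearrange}, this is Eq.~\ref{eq:main} for $m=1$, and Prop.~\ref{prop:reduction} extends it to all $m$. The equality case is the equality at the center. For $\rho\ge\rho(\theta)$ we have $G_\rho\ge G_{\rho(\theta)}$, so $G_\rho$ is safe for $F_\theta$. For $\rho<\rho(\theta)$, Eq.~\ref{eq:dom} fails at $A=B=(0,\frac12]$.

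For the last claim, write $F=F_\theta$ and $G=G_{\rho(\theta)}$. Since $\tau(C)=4\int C\,dC-1$ and $\int F\,dG=\int G\,dF$,
\[
\tau(G)-\tau(F)=4\int(G-F)\,d(G+F).
\]
The integrand is continuous and nonnegative. It is not identically zero, because $F$ has a bounded density and $G$ does not. As $F$ has full support, $\tau(G)>\tau(F)$. Matching Kendall's $\tau$ thus gives a correlation below $\rho(\theta)$.
\end{proof}

\begin{lemma}[Rearrangement]\label{lem:rearrange}
$F_\theta(A\times B)\le F_\theta(|A|,|B|)$ for all $A,B\subseteq(0,1)$.
\end{lemma}
\begin{proof}
We may assume $b=|B|\in(0,1)$. Let $f(u)=\int_Bc(u,v)\,dv\in(0,1)$. The substitution $x=p(u,v)$ maps $B$ to a set $B'\subseteq(0,1)$ of measure $f(u)$. By Eq.~\ref{eq:ode},
\[
|f'(u)|=\theta\,\Big|\int_{B'}(2x-1)\,dx\Big|\le\theta f(u)\big(1-f(u)\big).
\]
So $\logit f$ is $\theta$-Lipschitz. The same holds for the decreasing rearrangement $f^\downarrow$, because a $\theta$-Lipschitz function on an interval that takes the values $y_1<y_2$ lies strictly between them on a set of measure at least $(y_2-y_1)/\theta$.

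By Eq.~\ref{eq:logit}, $\logit p(\cdot,b)$ has constant slope $-\theta$. Hence $\logit f^\downarrow-\logit p(\cdot,b)$ is nondecreasing, and $f^\downarrow-p(\cdot,b)$ can change sign only from negative to positive. Both functions have integral $b$. It follows that
\[
F_\theta(A\times B)=\int_Af\le\int_0^{|A|}f^\downarrow\le\int_0^{|A|}p(u,b)\,du=F_\theta(|A|,b).\qedhere
\]
\end{proof}

\begin{lemma}[No Off-Center Minimum]\label{lem:center}
For all $\theta>0$ and $\rho\in(0,1)$, the function $\mathcal E$ has no local minimum at any $(s,t)\ne(0,0)$.
\end{lemma}
\begin{proof}
Suppose $(s,t)\ne(0,0)$ is a local minimum. By Eq.~\ref{eq:grad}, $\ell(s,t)=\ell(t,s)=0$. By the symmetries of $\mathcal E$, we may assume that $s\le0\le t$ or that $0<s\le t$.

\emph{Case 1: $s\le0\le t$.} We show that the second derivative of $\mathcal E$ in the radial direction is negative. For an odd function $f$, let $\Delta f(z)=zf'(z)-f(z)$, so that $\Delta f(0)=0$ and $(\Delta f)'(z)=zf''(z)$. Let $\dot\ell=(s\partial_s+t\partial_t)\ell$ and $J=\Gamma-L$. Since $\ell(s,t)=0$,
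\[
\dot\ell(s,t)=\big[\Delta L(\gamma t-\kappa s)-\Delta L(t)\big]+\Delta\Psi(s)-\Delta J(t).
\]
The bracket is positive, because $\gamma t-\kappa s>t$ and $\Delta L$ is strictly increasing by Lem.~\ref{lem:normal}. Next, $z\Psi''(z)=-\theta z^2\varphi(z)\le0$ and $s\le0$, so $\Delta\Psi(s)\ge0$. Finally, $\Delta J(t)\le0$ by Lem.~\ref{lem:concave}. Hence $\dot\ell(s,t)>0$.

The functions $\ell$ and $\dot\ell$ are odd. The same argument therefore applies at the zero $(-t,-s)$ of $\ell$, and gives $\dot\ell(t,s)<0$. By Eq.~\ref{eq:grad},
\[
\frac{d^2}{du^2}\mathcal E(us,ut)\Big|_{u=1}=s\,\omega(s,t)\,\dot\ell(s,t)+t\,\omega(t,s)\,\dot\ell(t,s)<0,
\]
which is impossible at a local minimum.

\emph{Case 2: $0<s\le t$.} We move the optimality conditions to the diagonal and contradict them there. Let $h(u)=\ell(u,s)$. The first- and second-order conditions in the second variable give $h(t)=0$ and $h'(t)\ge0$. Moreover,
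\[
h'(u)=\varphi(u)\big(\theta-\kappa e^{j(u)}\big),\qquad j(u)=\log\frac{L'(\gamma s-\kappa u)}{\varphi(u)} .
\]
For $u\ge s$, the point $z=\gamma s-\kappa u$ satisfies $z\le\lambda s\le\lambda u$. With the function $\mu$ of Lem.~\ref{lem:normal},
\[
j'(u)=u-\kappa z\big(\mu(z)-1\big)\ge u-\kappa\max(z,0)\ge(1-\kappa\lambda)u>0 .
\]
So $h'(t)\ge0$ implies $h'\ge0$ on all of $[s,t]$. In particular,
\begin{equation}\label{eq:diag}
h(s)\le0\qquad\text{and}\qquad h'(s)=\theta\varphi(s)-\kappa L'(\lambda s)\ge0 .
\end{equation}

Let $a=\Phi(s)$. Since $h(s)=L(\lambda s)-\logit p(a,a)$, the first inequality says that $0<\alpha(\lambda s)\le2p(a,a)-1$. Put $\sigma=L'(\lambda s)/L'(s)$. Lem.~\ref{lem:normal} gives $\sigma<1$ and $\mu(s)\le\mu(\lambda s)$, and so
\[
\zeta:=\frac{2a-1}{2p(a,a)-1}\le\frac{\alpha(s)}{\alpha(\lambda s)}\le\frac\sigma\lambda .
\]
By Lem.~\ref{lem:diagonal},
\[
2\theta a\bar a\le\zeta-\frac1\zeta\le\frac\sigma\lambda-\frac\lambda\sigma<\sigma\Big(\frac1\lambda-\lambda\Big)=2\kappa\sigma .
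\]
Multiplying by $L'(s)/2=\varphi(s)/(2a\bar a)$ gives $\theta\varphi(s)<\kappa L'(\lambda s)$, contradicting Eq.~\ref{eq:diag}.
\end{proof}

\begin{lemma}[Normal Log-Odds]\label{lem:normal}
Let $\mu(z)=L'(z)\alpha(z)/z$, extended continuously to $z=0$. Then $\mu$ is even, decreasing on $[0,\infty)$, and takes values in $(1,\frac43)$. Furthermore,
\[
L''(z)/L'(z)=z\big(\mu(z)-1\big).
\]
In particular, $zL''(z)>0$ for $z\ne0$.
\end{lemma}
\begin{proof}
Let $d(z)=\Phi(z)\Phi(-z)$, so that $L'=\varphi/d$ and $d'=-\varphi\alpha$. The displayed identity follows by differentiating $\log L'$. For $z>0$ we have $\mu=(\varphi\alpha/z)/d$ and $(\varphi\alpha/z)'=-\varphi\alpha\,(1+v)$, where
\[
v(z)=\frac{\alpha(z)-2z\varphi(z)}{z^2\alpha(z)}=\frac{\int_0^1x^2e^{-z^2x^2/2}\,dx}{\int_0^1e^{-z^2x^2/2}\,dx}.
\]
The second form uses $\alpha(z)-2z\varphi(z)=2\int_0^zx^2\varphi(x)\,dx$. Thus $v(z)$ is the mean of $x^2$ under the density proportional to $e^{-z^2x^2/2}$ on $(0,1)$. Its derivative is $-z$ times the corresponding variance. So $v$ is positive and strictly decreasing, with $v(0)=\frac13$.

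Both $d$ and $\varphi\alpha/z$ vanish at infinity. Integrating their derivatives gives
\[
\mu(z)=1+\frac{\int_z^\infty v\,\varphi\,\alpha}{\int_z^\infty\varphi\,\alpha}.
\]
The last term is a weighted average of $v$ over $[z,\infty)$. It lies in $(0,\frac13)$ and decreases with $z$.
\end{proof}

\begin{lemma}[Concavity]\label{lem:concave}
The function $J=\Gamma-L$ is concave on $[0,\infty)$.
\end{lemma}
\begin{proof}
Let $\Lambda(x)=\coth x-1/x$, which is positive for $x>0$. With $b=\Phi(z)$,
\[
J'(z)=\tfrac\theta2\,\varphi(z)\,\big[\Lambda(\theta b/2)+\Lambda(\theta\bar b/2)\big].
\]
We have $\Lambda''(x)=2\cosh x/\sinh^3x-2/x^3\le0$, by Lazarevi\'c's inequality $\sinh x\,(\cosh x)^{-1/3}\ge x$. That inequality holds because its left side has derivative $\frac23(\cosh x)^{2/3}+\frac13(\cosh x)^{-4/3}$, which is at least $1$ by the AM--GM inequality.

The bracket is therefore concave in $b$ and symmetric about $\frac12$, so it is nonincreasing for $b\ge\frac12$. On $[0,\infty)$, $J'$ is a product of positive nonincreasing functions.
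\end{proof}

\begin{lemma}[Frank's Copula on the Diagonal]\label{lem:diagonal}
For $a\in(\frac12,1)$, the ratio $\zeta=(2a-1)/(2p(a,a)-1)$ is positive and satisfies $\zeta-1/\zeta\ge2\theta a\bar a$.
\end{lemma}
\begin{proof}
Put $q=2a-1$, $y=\theta/2$, and $x=qy$. By Eq.~\ref{eq:logit}, the odds of $p(a,a)$ are $(1-e^{-\theta a})/(1-e^{-\theta\bar a})$. Hence $2p(a,a)-1=\sinh x/(e^y-\cosh x)$, and $\zeta=\zeta_1+\zeta_2$ with
\[
\zeta_1=\frac{q\sinh y}{\sinh x}>0,\qquad\zeta_2=\frac{q(\cosh y-\cosh x)}{\sinh x}>0 .
\]
Since $\sinh u/u$ is increasing, $\cosh y-\cosh x=\int_x^y\sinh u\,du\ge\frac{\sinh x}{x}\cdot\frac{y^2-x^2}2$. This gives
\[
\zeta_2\ge\tfrac y2(1-q^2)=\theta a\bar a .
\]
Expanding the squares, and using this bound together with $\coth x\ge1/x$,
\[
\zeta_1^2-\zeta_2^2=q^2+2q\,\zeta_2\coth x\ge q^2+(1-q^2)=1 .
\]
Therefore $\zeta\ge\zeta_2+\sqrt{1+\zeta_2^2}$, which is equivalent to $\zeta-1/\zeta\ge2\zeta_2$. The claim follows.
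\end{proof}

\end{document}
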